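\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\gb}{g^{\sB}}
\newcommand{\gr}{g^{\sR}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\reg}{\mathsf{Regret}}
\newcommand{\rew}{\mathsf{Reward}}
\newcommand{\viol}{\mathsf{Viol}}
\newcommand{\mpacing}{\mathsf{MinPacing}}
\newcommand{\twophase}{\mathsf{TwoPhase}}

\title{Min Pacing for Budget and ROS Constraints:\\
Distribution-Free Bounds, and Logarithmic Regret on Regular Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

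\begin{abstract}
An advertiser's budget and return-on-spend (ROS) target are often enforced by two separate pacing services. Min pacing lets each service run its own feedback loop and submits the smaller of their bids. For $T$ i.i.d.\ truthful auctions with bounded values and payments, Balseiro et al.\ showed that min pacing has regret $O(\sqrt T)$ under single-crossing, Lipschitz, non-degeneracy and strong monotonicity assumptions, with a constant that depends on the distribution.

We improve this theorem in two ways, in the same model. First, we remove all four assumptions. With step-sizes $T^{-1/2}$, the unchanged algorithm has regret $O(\sqrt T)$ uniformly over all distributions, and its ROS violation remains $O(\sqrt T\log T)$. After retuning the budget service, the constant is absolute for all budgets of at least $\sqrt T\log T$. The proof constructs an explicit potential function for the min rule. Second, under a local regularity condition implied by the original assumptions, a two-phase variant has regret and expected ROS violation $O(\log T)$, provided its gain is a large enough instance-dependent constant. The variant shares one additional number between the services, and both constraints are allowed to bind. Neither regret rate can be improved on its class of instances.
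\end{abstract}

\section{Introduction}

An advertiser who uses autobidding typically states two limits: a budget on total spend, and a target for the value returned per dollar. The platform then bids on the advertiser's behalf, trying to collect as much value as these limits permit. Lagrangian duality says that the bid should depend on the dual variables of both constraints at once. In deployed systems, however, the two constraints often belong to different services, and merging them is costly.

Balseiro, Bhawalkar, Feng, Lu, Mirrokni, Sivan and Wang~\cite{Field} showed that little coordination is needed when the market is well behaved. Taking the minimum of the two services' bids gives regret $O(\sqrt T)$, the rate known for the fully coupled algorithm. Their assumptions exclude some ordinary markets, such as second-price auctions with discrete values and bids, and their constant depends on the market. The coupled algorithm has neither limitation. Does decoupling have a price outside the well-behaved markets? And inside them, is $\sqrt T$ the best that decoupled services can do? We answer both questions in the negative.

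\subsection{Pacing Services}

A pacing service tracks the slack of one constraint and turns it into a bid multiplier. In \emph{dual-optimal pacing}, a single service holds the ROS dual variable $\lambda$ and the budget dual variable $\mu$, and multiplies each value by $(1+\lambda)/(\lambda+\mu)$. In \emph{min pacing}, the ROS service proposes $1+1/\lambda$, the budget service proposes $1/\mu$, and the smaller proposal is used. Both services then learn from the outcome. One of them therefore reacts to a bid it did not choose, and this is why the usual primal-dual analysis does not apply.

\subsection{Our Results}

All results are for i.i.d.\ truthful auctions with values and payments in $[0,1]$ and a hard budget $B=\rho T$. Table~\ref{tab:summary} compares them with earlier guarantees.

\paragraph{Algorithmic implementation.} Our first result is about the algorithm $\mpacing$ of~\cite{Field}, with no change. The second is about a variant, $\twophase$, that keeps the min rule but varies the step-sizes. It learns the right multiplier during the first half of the horizon, and steers the slack to zero during the second half.

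\paragraph{Theoretical evaluation.} With step-sizes $T^{-1/2}$, $\mpacing$ has regret $O(\sqrt T)$ for every distribution, with a constant that depends only on $\rho$ and the initial dual variables. With a retuned budget service and $B\ge\sqrt T\log T$, the constant is absolute (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Under a local regularity condition that is weaker than the assumptions of~\cite{Field}, $\twophase$ has regret and expected ROS violation $O(\log T)$, once its gain exceeds an instance-dependent constant (Theorem~\ref{thm:log}). A slowly growing gain removes the need to know that constant, and costs an arbitrarily slowly growing factor. Known multisecretary lower bounds show that both regret rates are optimal (Proposition~\ref{prop:lower}).

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Algorithm & Conditions on the distribution & Regret & ROS violation\\ \hline
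Dual-optimal~\cite{FPW} & none & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\ \hline
Min~\cite{Field} & single crossing, Lipschitz, & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\
 & non-degenerate, strongly monotone & & \\ \hline
Min (Corollary~\ref{cor:main}) & none & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\ \hline
Two-phase min (Theorem~\ref{thm:log}) & Assumption~\ref{ass:regular} & $O(\log T)$ & $O(\log T)$, expected\\ \hline
\end{tabular}
\caption{Guarantees for i.i.d.\ truthful auctions. The constants in the second and fourth rows depend on the distribution, as does the gain needed in the fourth.}
\label{tab:summary}
\end{table}

\paragraph{Technical contribution.} Balseiro et al.\ identify the lack of a Lyapunov function as the obstacle, and work around it with an ODE approximation and a local stability argument. We construct a global potential that does not depend on the distribution. Its gradient is a pair of nonnegative \emph{shadow dual variables}. Whenever the multiplier is at least one, the min-pacing bid is exactly the dual-optimal bid for this pair, so weak duality applies in every round. The potential is sharply curved where $\lambda$ is large. We show that the value gained while $\lambda$ rises pays for this curvature, which makes the bound uniform.

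\subsection{Related Work}

Two papers besides~\cite{Field} are close to ours; the others are discussed in Appendix~\ref{app:related}. Feng, Padmanabhan and Wang~\cite{FPW} prove the guarantee for the coupled algorithm in Table~\ref{tab:summary}, treating $\rho$ as a constant. We use their observation that $\lambda$ can rise only by a multiple of the step-size in one round. Lucier, Pattathil, Slivkins and Zhang~\cite{LPSZ} study a different algorithm that also takes the smaller of two bids. It satisfies both constraints exactly, covers non-truthful auctions, and has a welfare guarantee when several bidders use it. We do not address these issues. Its regret bound in the stochastic setting is $O(T^{7/8})$, under a Lipschitz assumption.

\section{The setup}

We use the model of~\cite{Field}. A bidder takes part in $T$ auctions. Auction $t$ is a triple $(v_t,x_t,p_t)$, drawn i.i.d.\ from an unknown distribution $\calp$. It consists of a value $v_t\in[0,1]$ and allocation and payment functions $x_t,p_t:[0,\infty)\to[0,1]$. The bidder sees $v_t$ and bids $b_t$. It then observes only its own outcome, with value $w_t=v_tx_t(b_t)$ and payment $\pi_t=p_t(b_t)$.

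\paragraph{The optimization objective.} The budget is $B=\rho T$, with $1\le B\le T$. The benchmark is the hindsight optimum
\[
\opt=\sup_{b_1,\dots,b_T}\Big\{\sum_t v_tx_t(b_t)\ :\ \sum_tp_t(b_t)\le B,\quad \sum_tp_t(b_t)\le\sum_tv_tx_t(b_t)\Big\}.
\]

\paragraph{Truthful auctions.} Each $x_t$ is nondecreasing, and $p_t(b)=bx_t(b)-\int_0^bx_t(z)\,dz$. No continuity is required. It follows that $p_t(b)\le bx_t(b)$, and that for $b\le b'$,
\begin{equation}\label{eq:truth}
b\,\big(x_t(b')-x_t(b)\big)\ \le\ p_t(b')-p_t(b)\ \le\ b'\big(x_t(b')-x_t(b)\big).
\end{equation}
Thus $b\mapsto ux_t(b)-p_t(b)$ is nondecreasing on $[0,u]$ and nonincreasing on $[u,\infty)$.

\subsection{The Bidding Algorithms}

Both algorithms choose a multiplier $k_t$ from past outcomes and bid $b_t=\min\{k_tv_t,B_t\}$, where $B_t=B-\sum_{s<t}\pi_s$. They therefore never exceed the budget. The per-round and cumulative slacks are
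\[
\gb_t=\rho-\pi_t,\qquad \gr_t=w_t-\pi_t,\qquad S^i_t=\sum_{s\le t}g^i_s\quad(i\in\{\sB,\sR\}).
\]
Note that $|g^i_t|\le1$.

\paragraph{Min Pacing.} Given $\lambda_1,\mu_1>0$ and step-sizes $\alpha,\eta$, the algorithm $\mpacing$ sets
\begin{equation}\label{eq:min}
k_t=\min\Big\{1+\frac1{\lambda_t},\ \frac1{\mu_t}\Big\},\qquad
\lambda_{t+1}=\lambda_te^{-\alpha\gr_t},\qquad \mu_{t+1}=\mu_te^{-\eta\gb_t}.
\end{equation}

\paragraph{Two-Phase Min Pacing.} Fix a gain $L\ge1$, and let
\[
n=\lceil T/2\rceil,\qquad \eta_t=\frac{L}{L^2+t},\qquad \beta_t=\frac{L}{L^2+T-t}.
\]
In rounds $t\le n$, the algorithm $\twophase$ runs~\eqref{eq:min} with both step-sizes equal to $\eta_t$. The two services then record the multiplier $k_n$. This is the only additional number they share. From then on, each service scales $k_n$ according to its own slack, and the smaller proposal is used:
\[
k_{t+1}=\min\big\{k_ne^{\beta_tS^{\sR}_t},\ k_ne^{\beta_tS^{\sB}_t}\big\}\qquad(n\le t<T).
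\]

\section{Theoretical Analysis of the Bidding Algorithms}

We measure an algorithm by
\[
\rew=\sum_tw_t,\qquad \reg=\E[\opt-\rew],\qquad \viol=(S^{\sR}_T)^-,
\]
where $z^\pm=\max\{\pm z,0\}$. For a multiplier $k$, define
\[
V(k)=\E[v\,x(kv)],\quad P(k)=\E[p(kv)],\quad \gb(k)=\rho-P(k),\quad \gr(k)=V(k)-P(k).
\]
By truthfulness, $\gb$ is nonincreasing, while $\gr$ is nonnegative on $[0,1]$ and nonincreasing on $[1,\infty)$. Let $r(k)=\E[\opt]/T-V(k)$ be the regret of one round played with multiplier $k$. Weak duality takes the following form.

\begin{lemma}\label{lem:dual}
For every $k>0$, we have $\gb(k)\ge k\,r(k)$ and $\gr(k)\ge(k-1)^+r(k)$.
\end{lemma}

Our main theorem places no condition on $\calp$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that $0<\alpha\le\eta\le1$ and $\alpha\eta B\le1$, and let $D=\eta^{-1}\big(\log\frac1{\rho\mu_1}\big)^+$. Then for every $\calp$, $\mpacing$ satisfies
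\[
\reg\le C\Big(\frac{1+\lambda_1}{\alpha}+\alpha T+\frac{\mu_1}{\eta}\Big)+\frac{1+\log B+D}{\rho}.
\]
On every sample path, $\viol\le\alpha^{-1}\log(1+2\alpha T/\lambda_1)$.
\end{theorem}

The bound on $\viol$ is essentially that of~\cite{FPW,Field}. The regret bound is new.

\begin{corollary}\label{cor:main}
$\mpacing$ has the following guarantees.
\begin{enumerate}
\item[(a)] If $\alpha=\eta=T^{-1/2}$, then $\sup_{\calp}\reg\le C(\rho,\lambda_1,\mu_1)\sqrt T$.
\item[(b)] Let $T\ge3$ and $B\ge\sqrt T\log T$. If $\alpha=T^{-1/2}$, $\eta=\alpha/\rho$, $\lambda_1=1$ and $\mu_1=1/\rho$, then $\sup_{\calp}\reg\le C\sqrt T$ for an absolute constant $C$.
\item[(c)] If $\alpha=\eta=c\,T^{-1/2}$ for any constant $c>0$, then $\reg=O(\sqrt T)$ for each fixed $\calp,\rho,\lambda_1,\mu_1$.
\end{enumerate}
\end{corollary}

The proof, given in Appendix~\ref{app:main}, has three steps.

(1) \emph{Pathwise Bounds.} Each service limits the harm that the other can do. In particular, $\lambda_t$ has small total variation and spending never runs far ahead of schedule.

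(2) \emph{Shadow Dual Variables.} By Lemma~\ref{lem:dual}, any $\hat\lambda,\hat\mu\ge0$ with $\hat\mu k+\hat\lambda(k-1)^+=1$ satisfy $r(k)\le\hat\lambda\gr(k)+\hat\mu\gb(k)$. For these bounds to telescope, the pair should be the gradient of a potential in the slack coordinates. This is a first-order linear partial differential equation, and we solve it explicitly.

(3) \emph{Regret Analysis.} We use the potential until the last round in which $\lambda_t$ is at or above the level $\lambda^*$ that balances the ROS constraint. At that round the potential is at least about $\lambda^*/\alpha$, while the error from its curvature is at most about $\lambda^*/(2\alpha)$. In later rounds, the budget dual variable alone bounds the regret.

\medskip
We now turn to well-behaved markets.

\begin{assumption}\label{ass:regular}
There are $k^*>\delta>0$ and $\ell>0$ such that, on $I=[k^*-\delta,k^*+\delta]$, each constraint $i\in\{\sB,\sR\}$ is either
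\begin{itemize}
\item \emph{slack}: $g^i(k)\ge\ell$ for all $k\in I$; or
\item \emph{binding}: $g^i(k)=a^i(k)\,(k^*-k)$ with $\ell\le a^i(k)\le1/\ell$, for all $k\in I$.
\end{itemize}
At least one constraint is binding. If the ROS constraint is binding, then $k^*-\delta>1$.
\end{assumption}

The assumptions of~\cite{Field} imply this one. There, $\gb$ and $\gr$ are Lipschitz and cross zero once from above, at distinct points, with the crossing of $\gr$ beyond $1$. The function that crosses first is strongly monotone near its crossing. Take $k^*$ to be that crossing, and take $\delta$ and $\ell$ small. Assumption~\ref{ass:regular} also allows the degenerate case in which both constraints bind.

\begin{theorem}\label{thm:log}
Suppose Assumption~\ref{ass:regular} holds. There are $L_0$ and $C$, depending only on $\calp,\rho,\lambda_1,\mu_1$, such that for all $L\ge L_0$ and $T\ge2$, $\twophase$ satisfies
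\[
\E\big[(\opt-\rew)^+\big]+\E[\viol]\le CL^2(L^2+\log T).
\]
\end{theorem}

For a constant $L\ge L_0$, the bound is $O(\log T)$. Any gain $L=L_T\to\infty$ with $L_T^2\le\log T$ needs no knowledge of the instance and gives $O(L_T^2\log T)$. Unlike Theorem~\ref{thm:main}, this result controls the violation only in expectation. We make no claim about $\twophase$ outside Assumption~\ref{ass:regular}. The proof is in Appendix~\ref{app:log}.

Finally, no amount of coordination can improve either regret rate. The next proposition transfers known multisecretary lower bounds, and is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large even $T$ and every online algorithm that respects the budget, even one that knows $\calp$ and ignores the ROS constraint.
\begin{enumerate}
\item[(a)] For each $\rho\le1/4$, some $\calp$, depending on $T$ and $\rho$, forces $\reg\ge c\sqrt T$.
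\item[(b)] One fixed pair $(\calp,\rho)$ satisfying Assumption~\ref{ass:regular} forces $\reg\ge c\log T$.
\end{enumerate}
\end{proposition}

\begin{thebibliography}{99}\small
\bibitem{ABM} G.~Aggarwal, A.~Badanidiyuru, A.~Mehta. Autobidding with constraints. WINE 2019.
\bibitem{AG} A.~Arlotto, I.~Gurvich. Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems} 9(3), 2019.
\bibitem{Field} S.~Balseiro, K.~Bhawalkar, Z.~Feng, H.~Lu, V.~Mirrokni, B.~Sivan, D.~Wang. A field guide for pacing budget and ROS constraints. ICML 2024. arXiv:2302.08530.
\bibitem{BG} S.~Balseiro, Y.~Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science}, 2019.
\bibitem{BLM} S.~Balseiro, H.~Lu, V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 2023.
\bibitem{Bray} R.~Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.
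\bibitem{CCK} M.~Castiglioni, A.~Celli, C.~Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203.
\bibitem{CSCM} E.~F.~Chiefari, F.~E.~Stradi, M.~Castiglioni, A.~Marchesi. Online resource allocation with general constraints. arXiv:2605.10519.
\bibitem{FPW} Z.~Feng, S.~Padmanabhan, D.~Wang. Online bidding algorithms for return-on-spend constrained advertisers. WWW 2023. arXiv:2208.13713.
\bibitem{Gao} W.~Gao, D.~Ge, C.~Xue, C.~Sun, Y.~Ye. Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761.
\bibitem{Jasin} S.~Jasin. Reoptimization and self-adjusting price control for network revenue management. \emph{Operations Research}, 2014.
\bibitem{JMZ} J.~Jiang, W.~Ma, J.~Zhang. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.
\bibitem{LY} X.~Li, Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 2022.
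\bibitem{LPSZ} B.~Lucier, S.~Pattathil, A.~Slivkins, M.~Zhang. Autobidders with budget and ROI constraints: Efficiency, regret, and pacing dynamics. COLT 2024. arXiv:2301.13306.
\bibitem{Lueker} G.~Lueker. Average-case analysis of off-line and on-line knapsack problems. SODA 1995.
\bibitem{Lyu} J.~Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263.
\bibitem{RM} H.~Robbins, S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 1951.
\bibitem{YZK} E.~Yang, X.~Zuo, K.-M.~Kim. Constrained auto-bidding via generative response modeling. arXiv:2605.27811.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Bidding under budget and ROS constraints.} Aggarwal, Badanidiyuru and Mehta~\cite{ABM} established the optimality of uniform bidding in truthful auctions. The method of combining weak duality with a regret bound for the dual updates comes from~\cite{BG,BLM}, and our potential is what makes it usable for the min rule. Coupled primal-dual algorithms for more general feedback or constraints appear in~\cite{CCK,CSCM}. Yang, Zuo and Kim~\cite{YZK} show that the minimum of two multipliers solves the single-multiplier problem for given response curves.

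\paragraph{Logarithmic regret in online allocation.} Logarithmic rates for smooth instances go back to Lueker~\cite{Lueker}. For non-degenerate online linear programs with an unknown distribution, Li and Ye~\cite{LY} obtained $O(\log T\log\log T)$ and Bray~\cite{Bray} obtained $\Theta(\log T)$. Among first-order methods, Gao et al.~\cite{Gao} beat $\sqrt T$ by separating learning from decision making, and Lyu~\cite{Lyu} obtains logarithmic regret under non-degeneracy. Jiang, Ma and Zhang~\cite{JMZ} treat degenerate revenue management problems. In these works, one decision maker handles all the capacity constraints jointly. The ingredients of $\twophase$ are also familiar. Its first phase uses Robbins--Monro step-sizes~\cite{RM}, and its second spreads the accumulated error over the remaining rounds, as in Jasin~\cite{Jasin}. Theorem~\ref{thm:log} adds that the logarithmic rate survives an ROS constraint and decoupled services, including when both constraints bind.

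\section{Proof of the regret bound of the $\mpacing$ algorithm}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $U_t(k)=kv_tx_t(kv_t)-p_t(kv_t)$. By truthfulness, this is the maximum over $b$ of $kv_tx_t(b)-p_t(b)$. A feasible bid sequence of total value $W$ spends at most $\min\{B,W\}$, so $kW-\min\{B,W\}\le\sum_tU_t(k)$. Hence, on every sample path,
\begin{equation}\label{eq:pathdual}
k\,\opt\le\sum_t\big(U_t(k)+\rho\big),\qquad\text{and}\qquad (k-1)\opt\le\sum_tU_t(k)\quad\text{if }k\ge1.
\end{equation}
Take expectations, using $\E U_t(k)=kV(k)-P(k)$. For $k<1$, the second claim of the lemma is just $\gr(k)\ge0$.
\end{proof}

In the rest of this appendix, $0<\alpha\le\eta\le1$. We use the inequality
\begin{equation}\label{eq:exp}
e^{-s}-1+s\le s(1-e^{-s})\qquad(s\in\mathbb R),
\end{equation}
which is a rearrangement of $1+s\le e^s$.

\subsection*{Step 1: Pathwise Bounds}

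Let $K=\lambda_1+4\alpha T$. Parts (a) and (c) below follow arguments in~\cite{FPW,Field}.

\begin{lemma}\label{lem:path}
The following hold on every sample path, for all $t,N\le T$.
\begin{enumerate}
\item[(a)] $\lambda_{t+1}\le\lambda_t+2\alpha$ and $\sum_{t\le T}|\lambda_{t+1}-\lambda_t|\le K$.
\item[(b)] $\sum_{t\le T}(\gb_t)^2\le B$ and $\sum_{t\le N}\mu_t\gb_t\le2\mu_1/\eta+4\eta B$.
\item[(c)] $B_t\ge\rho(T-t+1)-D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\pi_t\le k_tw_t$, we have $-\gr_t\le\min\{1,1/\lambda_t\}$ and $-\gb_t\le\pi_t\le\min\{1,1/\mu_t\}$. As $e^s-1\le2s$ on $[0,1]$, one round raises $\lambda$ by at most $2\alpha$ and $\mu$ by at most $2\eta$. The total decrease of a positive sequence is at most its first term plus its total increase. This proves (a), and shows that the total decrease of $\mu$ is at most $\mu_1+2\eta T$.

For (b), convexity gives $(\rho-\pi_t)^2\le\rho^2(1-\pi_t)+(1-\rho)^2\pi_t$. These terms sum to at most $\rho B+(1-\rho)^2B\le B$. Next, \eqref{eq:exp} with $s=\eta\gb_t$ gives
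\[
\mu_t\gb_t\le(\mu_t-\mu_{t+1})/\eta+\gb_t(\mu_t-\mu_{t+1}).
\]
Over rounds with $\gb_t\ge0$, the last term sums to at most $\rho(\mu_1+2\eta T)$. In each other round it is at most $2\eta\pi_t$. Adding up proves (b).

For (c), we have $\log\mu_{t+1}\le\log\mu_t+\eta(\min\{1,1/\mu_t\}-\rho)$. The right side is nondecreasing in $\mu_t$, because $\eta\le1$. At $\bar\mu=\max\{\mu_1,1/\rho\}$ it is at most $\log\bar\mu$. By induction $\mu_t\le\bar\mu$, so $S^{\sB}_{t-1}=\eta^{-1}\log(\mu_1/\mu_t)\ge-D$. Finally, $B_t=\rho(T-t+1)+S^{\sB}_{t-1}$.
\end{proof}

Since $-S_T^{\sR}=\alpha^{-1}\log(\lambda_{T+1}/\lambda_1)$, part (a) gives the bound on $\viol$ in Theorem~\ref{thm:main}.

We next account for the cap on the bid. From now on, $N$ is the number of rounds $t$ with $\rho(T-t+1)-D\ge1$. It is deterministic, and $B_t\ge1\ge v_t$ for $t\le N$. In such a round, lowering the bid from $k_tv_t$ to $B_t$ cannot decrease either slack. By~\eqref{eq:truth} and $p_t\le1$, it loses at most $1/B_t$ in value. Write $\bar g^i_t$ for the mean of $g^i_t$ given the first $t-1$ auctions. Then
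\begin{equation}\label{eq:cap}
\bar g^i_t\ge g^i(k_t)\qquad(t\le N,\ i\in\{\sB,\sR\}).
\end{equation}
Each round after $N$ costs at most $1$. Comparing a sum with an integral, we obtain
\begin{equation}\label{eq:reduce}
\reg\le\E\sum_{t\le N}r(k_t)+\sum_{j=1}^T\frac1{\max\{1,\rho j-D\}}
\le\E\sum_{t\le N}r(k_t)+\frac{1+\log B+D}{\rho}.
\end{equation}

\subsection*{Step 2: Shadow Dual Variables}

Let $m(u)=u/(1+u)$. The ROS service sets the bid in the \emph{ROS region} $\mu\le m(\lambda)$, and the budget service sets it in the \emph{budget region} $\mu\ge m(\lambda)$. Let $q(\mu)=\mu-1-\log\mu$ for $\mu\le1$, and $q(\mu)=0$ for $\mu\ge1$. Thus $\mu q'(\mu)=-(1-\mu)^+$. Define
\[
z(\lambda,\mu)=\frac{\log\lambda}{\alpha}+\frac{q(\mu)}{\eta},\qquad \zeta(u)=z(u,m(u)).
\]
Because $\eta\ge\alpha$,
\begin{equation}\label{eq:zeta}
\zeta'(u)=\frac1{\alpha u}-\frac1{\eta u(1+u)^2}\ge\frac{2+u}{\alpha(1+u)^2}\ge\frac1{\alpha(1+u)}.
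\end{equation}
So $\zeta$ increases strictly to $\infty$. Let $\Gamma$ be its inverse, extended by $0$ on $(-\infty,\zeta(0+)]$ if $\zeta(0+)$ is finite. Then $\Gamma$ is locally Lipschitz on $\mathbb R$, with $0\le\Gamma'\le\alpha(1+\Gamma)$ almost everywhere. Define three functions of $(\lambda,\mu)$:
\[
\begin{array}{l|ccc}
 & \hat\lambda & \nu & \Psi\\ \hline
\text{ROS region} & \lambda & \mu & \lambda/\alpha-\mu/\eta\\
\text{budget region} & \ \Gamma(z(\lambda,\mu))\ & \ \hat\lambda\,(1-\mu)^+\ & \ \hat\lambda/\alpha-m(\hat\lambda)/\eta
\end{array}
\]
On the common boundary we have $z=\zeta(\lambda)$ and $\lambda(1-\mu)=\mu$, so the two rows agree. The shadow dual variables are $\hat\lambda$ and $\hat\mu=\mu-\nu$, and their potential is $\Psi+\mu/\eta$. The part $\mu/\eta$ was already handled in Lemma~\ref{lem:path}(b), so we work with $\Psi$.

\begin{lemma}\label{lem:shadow}
Let $\lambda,\mu>0$ and $k=\min\{1+1/\lambda,1/\mu\}$. Then:
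\begin{enumerate}
\item[(a)] $0\le\hat\lambda\le\lambda$ and $0\le\nu\le\min\{\mu,1\}$.
\item[(b)] $\hat\mu k+\hat\lambda(k-1)^+=1$. In particular, $k=(1+\hat\lambda)/(\hat\lambda+\hat\mu)$ when $k\ge1$.
\item[(c)] $\alpha\lambda\,\partial_\lambda\Psi=\hat\lambda$ and $\eta\mu\,\partial_\mu\Psi=-\nu$.
\item[(d)] $\lambda/\alpha-1/\eta\le\Psi\le\lambda/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a)--(c) are immediate in the ROS region, so consider the budget region. Since $q$ is nonincreasing, $z\le\zeta(\lambda)$ and hence $\hat\lambda\le\lambda$. Also $(1-\mu)^+\le1/(1+\lambda)$, so $\nu\le m(\lambda)\le\min\{\mu,1\}$. This is (a). Here $k=1/\mu$, so $\nu k=\hat\lambda(k-1)^+$, which gives (b).

By~\eqref{eq:zeta}, the derivative of $u/\alpha-m(u)/\eta$ is $u\zeta'(u)$. Therefore $\Psi$, as a function of $z$, has derivative $\Gamma(z)$. This also holds where $\Gamma=0$. The chain rule gives (c).

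For (d), fix $\lambda$. As $\mu\to0$, we have $\Psi\to\lambda/\alpha$. By (a) and (c), $\partial_\mu\Psi$ lies in $[-1/\eta,0]$, and it vanishes for $\mu\ge1$.
\end{proof}

Write $\hat\lambda_t,\nu_t,\Psi_t$ for the values at $(\lambda_t,\mu_t)$, and let $\Lambda=\max_{t\le N+1}\lambda_t$.

\begin{lemma}\label{lem:telescope}
On every sample path, for every $j\le N+1$,
\[
\sum_{t<j}\big(\hat\lambda_t\gr_t-\nu_t\gb_t\big)\le\frac{\lambda_1+1-\lambda_j}{\alpha}+2K+\frac{\eta B}{2}\Lambda .
\]
\end{lemma}

\begin{proof}
Fix $t\le N$. For $s\in[0,1]$, put $\lambda(s)=\lambda_te^{-\alpha s\gr_t}$, $\mu(s)=\mu_te^{-\eta s\gb_t}$ and $f(s)=\Psi(\lambda(s),\mu(s))$. The function $\mu(s)-m(\lambda(s))$ is analytic, so this path consists of finitely many pieces, each within one region. By Lemma~\ref{lem:shadow}(c), $f'=-\hat\lambda\gr_t+\nu\gb_t$, which is Lipschitz in $s$.

In the ROS region, $f''\le\alpha\lambda(s)(\gr_t)^2$. In the budget region, $f'=\Gamma(z)z'$, where
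\[
z'=-\gr_t+(1-\mu)^+\gb_t,\qquad z''=\eta\mu(\gb_t)^2\,\mathbf 1\{\mu<1\}.
\]
There, almost everywhere,
\[
f''\le\alpha(1+\lambda)\Big(|\gr_t|+\frac1{1+\lambda}\Big)^2+\eta\lambda(\gb_t)^2
\le\alpha\lambda(s)|\gr_t|+4\alpha+\eta\Lambda(\gb_t)^2 .
\]
The last bound thus holds in both regions. Since $\int_0^1\alpha\lambda(s)|\gr_t|\,ds=|\lambda_{t+1}-\lambda_t|$, the identity $f(1)-f(0)-f'(0)=\int_0^1(1-s)f''(s)\,ds$ yields
\[
\hat\lambda_t\gr_t-\nu_t\gb_t\le\Psi_t-\Psi_{t+1}+|\lambda_{t+1}-\lambda_t|+2\alpha+\frac\eta2\Lambda(\gb_t)^2 .
\]
Sum over $t<j$, and apply Lemma~\ref{lem:path}(a,b), Lemma~\ref{lem:shadow}(d) and $1/\eta\le1/\alpha$.
\end{proof}

\subsection*{Step 3: Regret Analysis}

Let $k^{\sR}=\sup\{k:\gr(k)\ge0\}\in[1,\infty]$ and $\lambda^*=1/(k^{\sR}-1)\in[0,\infty]$. Then $\gr(k)\ge0$ for $k<k^{\sR}$, and $\gr(k)<0$ for $k>k^{\sR}$. For $j\le N+1$, define the martingales
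\[
M_j=\alpha\sum_{t<j}\lambda_t(\bar g^{\sR}_t-\gr_t),\qquad
M'_j=\alpha\sum_{t<j}\Big(\hat\lambda_t(\bar g^{\sR}_t-\gr_t)-\nu_t(\bar g^{\sB}_t-\gb_t)\Big).
\]
Let $M_*=\max_j|M_j|$ and $M'_*=\max_j|M'_j|$. We first show that $\lambda_t$ does not overshoot $\lambda^*$ by much.

\begin{lemma}\label{lem:overshoot}
Suppose $\lambda^*<\infty$. Let $\kappa=\alpha K$ and $A=\lambda^*+\lambda_1+2+\kappa$. Then $\Lambda\le A+2M_*$, and $\E(M_*+M'_*)^2\le C_0\kappa A$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:exp}, $\lambda_{t+1}-\lambda_t\le-\alpha\lambda_t\gr_t+\alpha|\lambda_{t+1}-\lambda_t|$. Fix $j\le N+1$ with $\lambda_j>\lambda^*+\lambda_1$, and let $u<j$ be the last round before $j$ with $\lambda_u\le\lambda^*+\lambda_1$. For $u<t<j$ we have $k_t<k^{\sR}$, so $\bar g^{\sR}_t\ge0$ by~\eqref{eq:cap}. With Lemma~\ref{lem:path}(a), this gives
\[
\lambda_j\le\lambda_{u+1}+(M_j-M_{u+1})+\kappa\le A+2M_* .
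\]

Let $Q=\E\sum_{t\le N}(\alpha\lambda_t\gr_t)^2$, which is finite. Doob's $L^2$ inequality and Lemma~\ref{lem:shadow}(a) give
\[
\E M_*^2\le4Q,\qquad \E(M'_*)^2\le8Q+8\alpha^2T\le8Q+\kappa A .
\]
Since $|1-e^{-s}|\ge|s|/2$ for $|s|\le1$, we have $\alpha\lambda_t|\gr_t|\le2|\lambda_{t+1}-\lambda_t|$. Therefore
\[
Q\le2\kappa\,\E\Lambda\le2\kappa A+8\kappa\sqrt Q\le2\kappa A+Q/2+32\kappa^2 .
\]
As $\kappa\le A$, it follows that $Q\le68\kappa A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\le N$, let $\xi_t=r(k_t)-\mu_t\bar g^{\sB}_t$. We use three bounds.
\begin{enumerate}
\item[(i)] $\xi_t\le\hat\lambda_t\bar g^{\sR}_t-\nu_t\bar g^{\sB}_t$. This follows from Lemma~\ref{lem:dual}, Lemma~\ref{lem:shadow}(a,b) and~\eqref{eq:cap}.
\item[(ii)] $\xi_t\le2$, because $r\le1$ and $\mu_t\pi_t\le1$.
\item[(iii)] $\xi_t\le0$ if $\lambda_t<\lambda^*$. Indeed, $\xi_t\le(1-\mu_tk_t)\,r(k_t)$ by Lemma~\ref{lem:dual} and~\eqref{eq:cap}. This vanishes if $k_t=1/\mu_t$. Otherwise $\mu_tk_t<1$ and $k_t=1+1/\lambda_t>k^{\sR}$. Then $\gr(k_t)<0$, so $r(k_t)<0$ by Lemma~\ref{lem:dual}.
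\end{enumerate}
If $\lambda_t<\lambda^*$ for all $t\le N$, then $\sum_{t\le N}\xi_t\le0$. This is always the case when $\lambda^*=\infty$. Otherwise, let $\sigma\le N$ be the last round with $\lambda_\sigma\ge\lambda^*$. Use (i) before $\sigma$, (ii) at $\sigma$, and (iii) after $\sigma$. Lemma~\ref{lem:telescope} holds pathwise, so it applies with $j=\sigma$ although $\sigma$ is not a stopping time. We get
\begin{equation}\label{eq:xi}
\sum_{t\le N}\xi_t\le2+\frac{\lambda_1+1-\lambda^*+M'_*}{\alpha}+2K+\frac{\eta B}2\Lambda .
\end{equation}
Now use $\eta B\le1/\alpha$, $\Lambda\le A+2M_*$ and $-\lambda^*=\lambda_1+2+\kappa-A$. With $X=M_*+M'_*$,
\[
\sum_{t\le N}\xi_t\le\frac{2\lambda_1+5}{\alpha}+3K+\frac{X-A/2}{\alpha}
\le\frac{2\lambda_1+5}{\alpha}+3K+\frac{X^2}{2\alpha A}.
\]
The last expression is nonnegative, so it also bounds the sum on paths where $\sigma$ does not exist. By Lemma~\ref{lem:overshoot}, $\E X^2/(2\alpha A)\le C_0K/2$, which does not involve $\lambda^*$. Since $\E[\mu_t\bar g^{\sB}_t]=\E[\mu_t\gb_t]$, Lemma~\ref{lem:path}(b) gives, in all cases,
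\[
\E\sum_{t\le N}r(k_t)\le\frac{2\lambda_1+5}{\alpha}+\Big(3+\frac{C_0}2\Big)K+\frac{2\mu_1}\eta+4\eta B .
\]
Substitute this in~\eqref{eq:reduce}, and use $\eta B\le1/\alpha$ once more.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (a), $\alpha\eta B=\rho\le1$, and the theorem applies directly. In (b), we have $\alpha\le\eta\le1$, $\alpha\eta B=1$, $D=0$, $\mu_1/\eta=\sqrt T$ and $(1+\log B)/\rho\le2\sqrt T$.

For (c), note that the condition $\alpha\eta B\le1$ was not used up to and including~\eqref{eq:xi}. If $\lambda^*=\infty$, then $\sum_t\xi_t\le0$. Otherwise $\kappa$ and $A$ are $O(1)$ for the fixed instance, so $\E\Lambda$ and $\E M'_*$ are $O(1)$ by Lemma~\ref{lem:overshoot}. Dropping $-\lambda^*$ from~\eqref{eq:xi} gives $\E\sum_t\xi_t=O(\sqrt T)$. Conclude with Lemma~\ref{lem:path}(b) and~\eqref{eq:reduce}.
\end{proof}

\section{Proof of the regret bound of the $\twophase$ algorithm}\label{app:log}

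In this appendix, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\calp,\rho,\lambda_1,\mu_1$, and $\asymp$ means equality up to such constants. We take $L_0$ large in terms of them. We may assume $T\ge L^2$, since both quantities in Theorem~\ref{thm:log} are at most $T$.

We analyze the \emph{uncapped} process, which always bids $k_tv_t$. In it, $g^i_t$ has conditional mean $g^i(k_t)$. The cap is restored in Step 3.

\subsection*{Step 1: Learning the Multiplier}

\begin{lemma}\label{lem:learn}
For $t\le n$, we have $\E\min\{1,(k_t-k^*)^2\}\le CL^2/t$ and $\Pr[k_t>\rho T/8]\le CL^2/(tT)$.
\end{lemma}

\begin{proof}
Let $y^{\sB}=-\log\mu$ and $y^{\sR}=-\log\lambda$, so that $y^i_{t+1}=y^i_t+\eta_tg^i_t$. The proposals are $\phi^{\sB}=e^{y^{\sB}}$ and $\phi^{\sR}=1+e^{y^{\sR}}$, and $k$ is their minimum. Assumption~\ref{ass:regular} and the monotonicity of $\gb$ and $\gr$ give two facts.
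\begin{itemize}
\item If $i$ is binding, then $g^i(k)(k^*-k)\ge0$ for all $k$. Moreover $|g^i(k)|\ge\ell\min\{\delta,|k-k^*|\}$ if $k\ge k^*$ or if $i$ sets the bid.
\item If $j$ is slack and $k\le k^*+\delta$, then $g^j(k)\ge0$. Moreover $g^j(k)\ge\ell$ if in addition $k\in I$ or $j$ sets the bid.
\end{itemize}
Both facts use that $k>1$ whenever the ROS service sets the bid.

Let $h(u)=\sqrt{1+u^2}-1$. Then $|h'|\le1$, $0\le h''\le1$ and $h'(u)^2\asymp\min\{1,h(u)\}$. For binding $i$, let $d^i$ be $y^i$ minus the value of $y^i$ at which $\phi^i=k^*$. Then
\[
|h'(d^i)|\asymp\min\{1,|d^i|\}\asymp\min\{1,|\phi^i-k^*|\}.
\]
We construct a function $H(y)\ge0$ and, at each point $y$, a function $\tilde H\ge H$ that equals $H$ at $y$ and has a uniformly bounded and Lipschitz gradient. With $G=-\sum_i\partial_i\tilde H(y)\,g^i(k)$, they will satisfy
\begin{equation}\label{eq:drift}
G\ge c\min\{1,H\},\qquad \min\{1,(k-k^*)^2\}\le CH,\qquad k\le Ce^H .
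\end{equation}

\textbf{Case 1: both constraints bind.} Let $d=\min\{d^{\sB},d^{\sR}\}$ and
\[
H=h\big((d^{\sB})^-\big)+h\big((d^{\sR})^-\big)+h(d^+).
\]
Obtain $\tilde H$ by fixing, in the last term, an index that attains the minimum at $y$. We have $h(d)\le H\le2h(d)$. Also, $d$ has the sign of $k-k^*$, and $\min\{1,|d|\}\asymp\min\{1,|k-k^*|\}$. Together with $k\le Ce^{|d|}$, this gives the last two claims of~\eqref{eq:drift}.

If $k>k^*$, only the last term contributes to $G$, and it contributes at least $c\min\{1,d^2\}$. If $k\le k^*$, only the first two terms contribute. Both contributions are nonnegative, and that of the service setting the bid is at least $c\min\{1,(k-k^*)^2\}$. This gives the first claim.

\textbf{Case 2: $i$ binds and $j$ is slack.} Let $\bar y$ be the value of $y^j$ at which $\phi^j=k^*+\delta$, and put $d^j=(\bar y-y^j)^+$. If there is no such value, then $\phi^j>k^*+\delta$ always, and we put $d^j=0$. Let $H=\tilde H=h(d^i)+\omega h(d^j)$, for a constant $\omega\ge1$ fixed below. Then
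\[
G=-h'(d^i)\,g^i(k)+\omega h'(d^j)\,g^j(k).
\]
The second term is nonnegative, since $d^j>0$ forces $k<k^*+\delta$. There are three possibilities.
\begin{itemize}
\item Service $j$ sets the bid and $k<k^*+\delta/2$. Then $d^j\ge c$ and $g^j(k)\ge\ell$, while the first term is at least $-1$. Fix $\omega$ so large that $G\ge1$.
\item Service $j$ sets the bid and $k\ge k^*+\delta/2$. Then $\phi^i\ge k$, so $d^i\ge c$, and the first term is at least $c$.
\item Service $i$ sets the bid. The first term is at least $c\min\{1,(d^i)^2\}$, which is at least a constant if $k\notin I$. If $k\in I$, the second term is at least $c\min\{1,d^j\}$.
\end{itemize}
This proves the first claim of~\eqref{eq:drift}. The second holds because $H\ge c$ in the first two possibilities and $k=\phi^i$ in the third. The last follows from $k\le\phi^i\le Ce^{|d^i|}$.

Now let $\mathcal L_t=e^{H(y_t)}-1$. Each coordinate moves by at most $\eta_t\le1/L$ in round $t$. A second-order expansion of $e^{\tilde H}$ shows that $e^{H(y_{t+1})}$ has conditional mean at most $e^{H(y_t)}(1-\eta_tG+C\eta_t^2)$. Since $e^H\min\{1,H\}\ge e^H-1$, for $L\ge L_0$ we get
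\[
\E\mathcal L_{t+1}\le(1-c\eta_t)\,\E\mathcal L_t+C\eta_t^2 .
\]
Put $u_t=\E\mathcal L_t/\eta_t$. As $\eta_t/\eta_{t+1}=1+\eta_t/L$, for $L\ge L_0$ this gives $u_{t+1}\le(1-c\eta_t/2)u_t+2C\eta_t$. Hence $u_t\le\max\{u_1,4C/c\}$. Since $u_1\le CL$, we conclude that $\E\mathcal L_t\le CL^2/t$.

The first assertion now follows from~\eqref{eq:drift} and $H\le e^H-1$. For the second, $k_t>\rho T/8$ implies $\mathcal L_t\ge cT$, because $T\ge L_0^2$ is large. Apply Markov's inequality.
\end{proof}

\subsection*{Step 2: Steering the Slack}

Choose $\epsilon\in(0,1]$ so that $|\log(k/k^*)|\le\epsilon$ implies $k\in I$. Let $\bar e=\log(k_n/k^*)$. By Lemma~\ref{lem:learn},
\begin{equation}\label{eq:ebar}
\E\min\{1,\bar e^2\}\le CL^2/T .
\end{equation}
Let $Z_t$ be the minimum of $S^i_t$ over the binding constraints. Let $\tau\le T$ be the first $t\ge n$ at which one of the following holds:
\begin{enumerate}
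\item[(S1)] $T-t<L^2$;
\item[(S2)] $\beta_t|Z_t|>\epsilon/2$;
\item[(S3)] $|\bar e|>\epsilon/2$, or a slack constraint $j$ has $S^j_t<\ell T/4$.
\end{enumerate}
For $n\le t<\tau$, a slack constraint has $\beta_tS^j_t\ge L\ell/8>\epsilon/2$, so it does not set the next bid. Consequently,
\begin{equation}\label{eq:local}
\log(k_{t+1}/k^*)=\bar e+\beta_tZ_t\quad\text{and}\quad k_{t+1}\in I\qquad(n\le t<\tau).
\end{equation}

\begin{lemma}\label{lem:steer}
$\E[T-\tau]+\E\sum_{n<t\le\tau}(k_t-k^*)^2\le CL^2(L^2+\log T)$, and $\Pr[S^{\sB}_n<-\rho T/8]\le CL^2/T$.
\end{lemma}

\begin{proof}
There is a constant $C_1$ such that, for all $k$, a binding constraint has $|g^i(k)|\le C_1\min\{1,|k-k^*|\}$ and a slack one has $g^j(k)\ge\ell-C_1\min\{1,|k-k^*|\}$. Let
\[
Y=\sum_{i\in\{\sB,\sR\}}\max_{t\le T}\Big|\sum_{s\le t}\big(g^i_s-g^i(k_s)\big)\Big|+C_1\sum_{s\le n}\min\{1,|k_s-k^*|\}.
\]
By the inequalities of Doob and Minkowski and Lemma~\ref{lem:learn}, $\E Y^2\le CL^2T$. A binding constraint has $|S^i_n|\le Y$. By~\eqref{eq:local}, a slack one has $S^j_t\ge\ell t-Y$ for $n\le t\le\tau$. Markov's inequality for $Y^2$ now gives the second assertion. With~\eqref{eq:ebar}, it also shows that (S3) holds at $\tau$ with probability at most $CL^2/T$.

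With sums over binding constraints, define
\[
F_t=\sum_i\big((S^i_t)^-\big)^2+(Z_t^+)^2,\qquad\text{so that}\qquad Z_t^2\le F_t\le2Z_t^2 .
\]
Let $i_t$ attain the minimum in $Z_t$, and put $\theta^i_t=-(S^i_t)^-+Z_t^+\mathbf 1\{i=i_t\}$. Since $Z_{t+1}\le S^{i_t}_{t+1}$,
\[
F_{t+1}\le F_t+2\sum_i\theta^i_tg^i_{t+1}+3 .
\]
Each $\theta^i_t$ is zero or has the sign of $Z_t$, and $|Z_t|\le\sum_i|\theta^i_t|\le2|Z_t|$. For $n\le t<\tau$, Assumption~\ref{ass:regular} and~\eqref{eq:local} show that each binding $g^i(k_{t+1})$ equals $-(\bar e+\beta_tZ_t)$ times a factor in $[c,C]$. Writing $\E_t$ for the mean given the first $t$ auctions, we get
\[
\E_tF_{t+1}\le F_t-2c\beta_tZ_t^2+C|\bar e||Z_t|+3\le F_t-c\beta_tZ_t^2+C\bar e^2/\beta_t+3 .
\]
Multiply by $\beta_{t+1}$, and use $\beta_{t+1}-\beta_t=\beta_t\beta_{t+1}/L$ and $\beta_t\le\beta_{t+1}\le2\beta_t$:
\[
\E_t[\beta_{t+1}F_{t+1}]\le\beta_tF_t-(c-2/L)\,\beta_t\beta_{t+1}Z_t^2+C\bar e^2+3\beta_{t+1}.
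\]
Take $L_0\ge4/c$ and sum over $n\le t<\tau$. We have $\E[\beta_nF_n]\le(2L/T)\cdot2\E Y^2\le CL^3$ and $\sum_t\beta_t\le CL\log T$. Also $|\bar e|\le1$ whenever $\tau>n$, so~\eqref{eq:ebar} applies. Hence
\begin{equation}\label{eq:steer}
\E[\beta_\tau F_\tau]+\E\sum_{n\le t<\tau}(\beta_tZ_t)^2\le CL(L^2+\log T).
\end{equation}
Together, \eqref{eq:ebar}, \eqref{eq:local} and~\eqref{eq:steer} bound the sum of $(k_t-k^*)^2$ as claimed. If (S2) holds at $\tau$, then $\beta_\tau F_\tau\ge\epsilon^2/(4\beta_\tau)\ge c(T-\tau)/L$. Adding the three ways of stopping,
\[
\E[T-\tau]\le L^2+CL\,\E[\beta_\tau F_\tau]+T\cdot CL^2/T\le CL^2(L^2+\log T).\qedhere
\]
\end{proof}

\subsection*{Step 3: Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $\mathcal E$ be the event that $S^{\sB}_n\ge-\rho T/8$ and $k_t\le\rho T/8$ for all $t\le n$. By Lemmas~\ref{lem:learn} and~\ref{lem:steer}, it fails with probability at most $CL^2(\log T)/T$. Its complement therefore contributes at most $CL^2\log T$ to the bound.

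On $\mathcal E$, the cap has no effect through round $\tau$. Indeed, for $t\le n$ we have $B_t\ge\rho(T-n)+S^{\sB}_n\ge\rho T/8\ge k_t$. For $n\le t<\tau$ we have $T-t\ge L^2$, and both slacks are at least $-\epsilon/(2\beta_t)\ge-(T-t)/L$. So for $L\ge L_0$,
\[
B_{t+1}=\rho(T-t)+S^{\sB}_t\ge(\rho-1/L)L^2\ge k^*+\delta\ge k_{t+1}.
\]
Thus, on $\mathcal E$, the algorithm coincides with the uncapped process in rounds $1,\dots,\tau$.

Next,
\begin{equation}\label{eq:end}
|Z_\tau|+(S^{\sR}_\tau)^-\le C(T-\tau+L^2).
\end{equation}
If $\tau>n$, this holds because no stopping condition is met at $\tau-1$ and each slack moves by at most $1$. If $\tau=n$, it holds because $|S^i_n|\le T\le4(T-n)$. Each round after $\tau$ adds at most $1$ to the violation. So~\eqref{eq:end} and Lemma~\ref{lem:steer} give the bound on $\E[\viol]$.

For the regret, let $\Delta_t=U_t(k^*)-(k^*w_t-\pi_t)\in[0,k^*+1]$ in the uncapped process. Then
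\[
U_t(k^*)+\rho=k^*w_t+\gb_t+\Delta_t,\qquad U_t(k^*)=(k^*-1)w_t+\gr_t+\Delta_t .
\]
Both inequalities in~\eqref{eq:pathdual} hold pathwise. We may therefore apply, at $k=k^*$, the one for the binding constraint that attains $Z_\tau$. Recall that $k^*>1$ if this is the ROS constraint. Bounding $U_t(k^*)$ by $k^*$ for $t>\tau$, we obtain
\begin{equation}\label{eq:final}
\opt-\sum_{t\le\tau}w_t\le C\Big(|Z_\tau|+(T-\tau)+\sum_{t\le\tau}\Delta_t\Big).
\end{equation}

It remains to bound $\Delta_t$. Truthfulness gives $P(k^*)-P(k)\ge k\,(V(k^*)-V(k))$ for all $k$. So the conditional mean of $\Delta_t$ is at most $(k^*-k_t)(V(k^*)-V(k_t))$. For $k\in I$, \eqref{eq:truth} gives $|P(k)-P(k^*)|\ge(k^*-\delta)|V(k)-V(k^*)|$. For a binding constraint $i$, it follows that
\[
|V(k)-V(k^*)|\le C|g^i(k)|\le C|k-k^*|,
\]
where we use $k^*-\delta>1$ if $i=\sR$. Since $\Delta_t$ is bounded, its conditional mean is at most $C\min\{1,(k_t-k^*)^2\}$ for every $k_t$. As $\tau$ is a stopping time, Lemmas~\ref{lem:learn} and~\ref{lem:steer} give $\E\sum_{t\le\tau}\Delta_t\le CL^2(L^2+\log T)$.

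The right side of~\eqref{eq:final} is nonnegative, and on $\mathcal E$ it bounds $(\opt-\rew)^+$. Taking expectations and using~\eqref{eq:end} and Lemma~\ref{lem:steer} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Both instances are second-price auctions with a constant competing bid of $2\rho$. The budget then pays for exactly $T/2$ wins.

\paragraph{Part (a).} This is a version of Kleinberg's example, presented by Arlotto and Gurvich~\cite{AG}. The value is high ($1$), medium ($3/4$) or low ($1/2$), with probabilities $1/2$, $T^{-1/2}$ and $1/2-T^{-1/2}$. Since $2\rho\le1/2$, the ROS constraint always holds, so $\opt\ge\rew$ on every path. Consider two events.
\begin{itemize}
\item At least $T/2$ values are high. Then $\opt-\rew$ is at least a quarter of the number of medium auctions won.
\item At most $T/2$ values are high or medium. Then $\opt-\rew$ is at least a quarter of the number of medium auctions lost.
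\end{itemize}
With probability bounded away from zero, the first half of the horizon has between $\sqrt T/4$ and $\sqrt T$ medium values, and its number of high values is within $\sqrt T$ of $T/4$. Condition on such a first half and on the algorithm's actions in it. By the central limit theorem for the high values and Chebyshev's inequality for the medium ones, each of the two events has probability at least an absolute constant. The algorithm has already won at least $\sqrt T/8$ medium auctions, or lost at least that many. Hence $\reg\ge c\sqrt T$.

\paragraph{Part (b).} Let $\rho=1/4$, and let $v$ be uniform on $[0,1]$. For $k\ge1/2$,
\[
P(k)=\frac12-\frac1{4k},\qquad V(k)=\frac12-\frac1{8k^2}.
\]
Assumption~\ref{ass:regular} holds at $k^*=1$, with the budget binding and $\gr(1)=1/8$. Let $W$ be the sum of the $T/2$ largest values. Its mean is $(3/8+o(1))T$, so by the bounded differences inequality, $W\ge T/4$ except with probability $e^{-\Omega(T)}$. When $W\ge T/4$, winning these auctions satisfies both constraints. Thus $\E[\opt]\ge\E W-o(1)$.

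Bray~\cite[Proposition~2]{Bray} proves that any online rule that selects at most $T/2$ of $T$ i.i.d.\ uniform values on $[0,1]$ collects, in expectation, at most $\E W-\Omega(\log T)$. A bidding algorithm that respects the budget is such a rule, so $\reg\ge c\log T$. \qed

\end{document}
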